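# The Price of False Memory: Byzantine Tasks That Need Exponentially Long Messages or Extra Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine agents can remember events that never happened, even in lock-step synchronous systems. We show that this can force *correct* agents to send enormous messages. We consider deterministic protocols without signatures for $n$ fully connected agents, up to $f<n/3$ of them byzantine. We construct a task with one-bit inputs and polynomial-size outputs that is solvable in $r$ rounds. Every protocol solving it in $r+k$ rounds must, in some run, send a message of at least $\lfloor f/(6(k+1))\rfloor^{\lceil r/(k+1)\rceil-2}$ bits, provided that $k+2\le r\le f/2-k$ and $f\ge 12(k+1)$. For $k=0$, $n=3f+1$ and $r=\lfloor f/2\rfloor$, this is $2^{\Omega(n\log n)}$ bits. Hence no general transformation can make communication polynomial while preserving the number of rounds. For $f=\lfloor (n-1)/4\rfloor$, $r\le f/4$, $k+1=n^{o(1)}$ and $r/(k+1)\to\infty$, the bound matches the compression technique introduced by Coan in 1986, including the constant in the exponent: the optimal message length is $n^{(1+o(1))r/(k+1)}$.

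## 1 Introduction

The epistemic analysis of a distributed problem usually starts from a *full-information protocol*, in which every agent repeatedly tells everybody all that it remembers [7]. No protocol acquires knowledge faster. Under crash and omission faults, this idealization is also cheap, because an agent's history has a representation of polynomial size [12].

Byzantine faults are different. Schlögl, Schmid and Kuznets [14], building on [10], showed that even a lock-step synchronous agent may be a "brain in a vat," whose recorded history is entirely imaginary. Such a history contains imaginary messages from other agents, which describe further imaginary histories. Accordingly, the byzantine full-information protocol, known as *exponential information gathering* [13,2], sends about $n^{r-1}$ bits per message in round $r$.

Almost all of these bits concern events that never took place. Must correct agents really forward them? For consensus they need not, as Garay and Moses [9] achieved the optimal number of rounds with polynomial communication. For general problems, Coan [4] showed how to compress histories by inserting extra rounds. We prove that the extra rounds are unavoidable and determine how much compression they buy.

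**Related work.** Coan's canonical form [4] yields polynomial communication for $n>3f$ at the price of a factor $1+\varepsilon$ in the number of rounds. The degree of the polynomial grows like $1/\varepsilon$. Bar-Noy, Dolev, Dwork and Strong [2] obtained similar trade-offs for byzantine agreement, before [9] removed the trade-off for that problem. The standard communication lower bounds in this model are polynomial, such as those of Dolev and Reischuk [6] and, for early-deciding consensus, of Dolev and Lenzen [5].

The closest earlier lower bound that we know of is due to Michel [11]. He showed that exponential communication is needed by byzantine protocols that attain common knowledge as early as possible, in a run-by-run comparison with other protocols. Our requirement is an ordinary task with a fixed deadline, which constrains only the inputs and final outputs of correct agents. We are not aware of an earlier superpolynomial lower bound for such a task with short inputs and outputs in this model, or of a lower bound matching Coan's trade-off. Deciding whether a synchronous byzantine task is solvable at all is a different question, recently shown to be undecidable in general [16].

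Our proof uses the chain and bivalency arguments behind the round lower bound for consensus [8,1] and the fooling argument for equality [15]. It combines them with a recursive brain-in-a-vat construction inspired by [10,14].

**Main contributions.** All results concern deterministic protocols without signatures in a complete lock-step network with $n>3f$. We define an explicit *comparison task* that is solvable in $r$ rounds. Its inputs are single bits, its outputs have polynomial size, and their legality can be checked in polynomial time.

Let $m=\lceil r/(k+1)\rceil$, where $k+2\le r\le f/2-k$ and $f\ge12(k+1)$. The least message length $L$ with which this task can be solved in $r+k$ rounds satisfies

$$\left\lfloor \frac{f}{6(k+1)}\right\rfloor^{m-2}\ \le\ L\ \le\ 2(k+1)\,n^{m+1},$$

where the upper bound assumes $n>4f$. The lower bound is our main result (Theorem 11 and Corollary 12). The upper bound holds for every task solvable in $r$ rounds. It follows from Coan's technique, for which we include a proof with explicit constants (Theorem 14).

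In particular, when $f$ is linear in $n$, exponential information gathering is essentially optimal among general round-preserving methods. Moreover, for $r=\lfloor\sqrt n\rfloor$, polynomial communication requires a constant-factor slowdown (Corollary 15).

**Paper organization.** Sect. 2 describes the model, and Sect. 3 defines the task. Sect. 4 shows that a protocol can never recover a round that it has lost. Sect. 5 uses false memories to make every protocol with short messages lose rounds. Sect. 6 gives the upper bound, and Sect. 7 concludes.

## 2 The Basic Model

We use the classical round model. It corresponds to the lock-step synchronous agents of [14] when every round is synced and at most $f$ agents are byzantine. Throughout, $\mathcal A=\{1,\dots,n\}$, $f\ge1$ and $n>3f$.

**Protocols and runs.** Every agent starts with an input bit. Round $\tau\ge1$ leads from time $\tau-1$ to time $\tau$. Messages are finite binary strings, and a missing message counts as the empty string. A **view** at time $\tau$ consists of an input bit and, for each of the rounds $1,\dots,\tau$, one message from each agent. Every such array is called a view, whether or not it can actually arise. A view determines its prefixes at earlier times.

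An **$R$-round protocol** gives each agent $i$ a message function $\mu_i$ and an output function. A **run** has a set of at most $f$ byzantine agents, and the other agents are **correct**. A correct agent $i$ with view $v$ at time $\tau<R$ sends $\mu_i(v)$ in round $\tau+1$ to all agents, itself included. At time $R$ it applies its output function to its view. Byzantine agents send arbitrary messages, possibly different ones to different recipients. They may also follow the protocol. Every message arrives in the round in which it is sent.

The **cost** of a protocol is the supremum, over all runs, of the length of a message sent by a correct agent. Local computation is free. A protocol with individual messages can be put into our broadcast form by bundling them, which increases the cost by a factor of $O(n)$.

**Tasks.** A **task** specifies, for every set $G$ of correct agents, which combinations of inputs and outputs of the agents in $G$ are legal. A protocol **solves** the task if all its runs produce legal combinations. A task cannot refer to messages or to the times at which agents fail.

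**Configurations.** The next definition lets us assign false memories freely and decide afterwards who is to blame for them. Fix an $R$-round protocol.

**Definition 1.** A **configuration** $C=(C_1,\dots,C_n)$ at time $\tau\le R$ is any tuple of views at time $\tau$. A set $F\subseteq\mathcal A$ **explains** $C$ if the following holds for all $i,j\notin F$ and all rounds $\sigma\le\tau$: the round-$\sigma$ message from $j$ recorded in $C_i$ equals $\mu_j$ applied to the time-$(\sigma-1)$ prefix of $C_j$.

For $\tau<R$, the **successor** $C^+$ extends every view by the messages $\mu_1(C_1),\dots,\mu_n(C_n)$. The **outputs in $C$** are the outputs obtained by taking successors up to time $R$.

A configuration may have several explanations, and its outputs do not depend on the choice among them. The views of the agents in an explanation are unconstrained.

**Lemma 2.** *If $F$ explains $C$, then it explains all iterated successors of $C$. If, in addition, $|F|\le f$ and the protocol solves a task, then the inputs and outputs in $C$ are legal for $G=\mathcal A\setminus F$.*

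*Proof.* The first statement is immediate, so for the second we may assume that $C$ is at time $R$. Give each $i\notin F$ the input recorded in $C_i$, and let the agents in $F$ send it the messages recorded there. By induction on time, the view of each $i\notin F$ in this run is the corresponding prefix of $C_i$. ∎

Two configurations at the same time are **adjacent with pivot $a$** if they agree on the views of all agents other than $a$. A **hybrid** of adjacent configurations $C,C'$ at a time $\tau<R$ is a configuration $E$ with $E_i\in\{C^+_i,C'^+_i\}$ for all $i$. Switching one view at a time gives a chain of adjacent hybrids from $C^+$ to $C'^+$.

**Lemma 3.** *If $F$ explains adjacent configurations $C,C'$ with pivot $a$, then $F\cup\{a\}$ explains all their hybrids.*

*Proof.* Let $i,j\notin F\cup\{a\}$. In any hybrid, their views extend $C_i$ and $C_j$, and the last message from $j$ recorded by $i$ is $\mu_j(C_j)=\mu_j(C'_j)$. ∎

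## 3 The Comparison Task

Informally, agents repeatedly copy, bundle and compare the data that they receive. At the end, they report only which pieces of data were equal. The data may be huge, but there are only polynomially many pieces.

A **lane** $\Lambda$ of **width** $b\ge1$ is an interval of $3b$ consecutive agents. It is divided into three consecutive groups $\Lambda_0,\Lambda_1,\Lambda_2$ of size $b$. We write $\Lambda_t$ for $\Lambda_{t\bmod 3}$.

The pieces of data are named by formal symbols called **items**. Each item has a **level** $t\in\{0,\dots,r-1\}$, and $N_t$ is the set of items of level $t$. We set $N_0=\{\mathsf{in}\}$. The set $N_{t+1}$ consists of

- $\mathsf{cmp}(j,j')$ for all $j,j'\in\mathcal A$;
- $\mathsf{copy}(p,e)$ for all $p\in\mathcal A$ and all $e\in N_t$ that are not themselves $\mathsf{copy}$ items;
- $\mathsf{tup}(\Lambda,e)$ for every lane $\Lambda$ and every $e\in N_t$ that is either a $\mathsf{cmp}$ item or a $\mathsf{tup}$ item for the same lane $\Lambda$.

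A $\mathsf{tup}$ item of level $t$ is determined by a lane and a $\mathsf{cmp}$ item of lower level. There are at most $n^2$ lanes, so $|N_t|=O(n^5r)$.

**Definition 4.** In the **comparison task** $\mathrm{Cmp}_{n,r}$, every agent $i$ outputs, for each $t<r$, an equivalence relation $\approx_i^t$ on $\mathcal A\times N_t$. Its restriction to $\{j,j'\}\times N_t$ is called $i$'s **level-$t$ report on $(j,j')$**. The outputs are legal for a set $G$ of correct agents if the following conditions hold.

- **(T1)** The relations $\approx_i^t$, for $i\in G$, coincide on $G\times N_t$. We write $\approx$ for the common restriction.
- **(T2)** For $i,i'\in G$, we have $(i,\mathsf{in})\approx(i',\mathsf{in})$ iff $i$ and $i'$ have the same input.

Furthermore, for all $i,i'\in G$ and all items of level $t+1$ of the indicated forms:

- **(T3)** For all $j,j'\in\mathcal A$, we have $(i,\mathsf{cmp}(j,j'))\approx(i',\mathsf{cmp}(j,j'))$ iff $i$ and $i'$ give the same level-$t$ report on $(j,j')$.
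- **(T4)** For $p,q\in G$, we have $(i,\mathsf{copy}(p,e))\approx(i',\mathsf{copy}(q,e))$ iff $(p,e)\approx(q,e)$.
- **(T5)** We have $(i,\mathsf{tup}(\Lambda,e))\approx(i',\mathsf{tup}(\Lambda,e))$ iff $(i,\mathsf{copy}(p,e))\approx(i',\mathsf{copy}(p,e))$ for all $p\in\Lambda_t$.

The agents $j,j'$ in (T3) and $p$ in (T5) may be byzantine. The size of an output and the time needed to check legality are polynomial in $n$ and $r$.

**Lemma 5.** *$\mathrm{Cmp}_{n,r}$ is solvable in $r$ rounds.*

*Proof.* At time $t<r$, every agent holds a string for each item in $N_t$, starting with its input for $\mathsf{in}$. It broadcasts this list in round $t+1$. A malformed message is read as a list of empty strings. Agent $i$ sets $(j,e)\approx_i^t(j',e')$ iff the string received from $j$ for $e$ equals the string received from $j'$ for $e'$.

Using fixed injective encodings, agent $i$ then forms its strings of level $t+1$:

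- for $\mathsf{cmp}(j,j')$, its level-$t$ report on $(j,j')$;
- for $\mathsf{copy}(p,e)$, the string received from $p$ for $e$;
- for $\mathsf{tup}(\Lambda,e)$, the tuple of the strings received for $e$ from the agents in $\Lambda_t$.

For every correct $i$, the restriction of $\approx_i^t$ to $G\times N_t$ is equality of the strings actually held. Conditions (T1)–(T5) follow. ∎

## 4 Forks

In this section and the next, we fix an arbitrary protocol that solves $\mathrm{Cmp}_{n,r}$ in $R=r+k$ rounds. It need not resemble the protocol of Lemma 5. In particular, it need not represent items by strings or treat the levels in order.

A statement $(j,e)\approx(j',e')$ about a configuration always refers to the output of $j$. Likewise, *the* report on $(j,j')$ is the one given by $j$. If a set $F$ of size at most $f$ explains the configuration and $j,j'\notin F$, then all agents outside $F$ give this same report, by Lemma 2 and (T1).

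The protocol of Lemma 5 settles the level-$t$ reports on correct agents at time $t$. A fork measures how far another protocol lags behind this schedule.

**Definition 6.** A **$(t,\tau,F)$-fork** consists of adjacent configurations $C,C'$ at time $\tau$ and a pair of agents $j,j'\notin F$, possibly equal, such that

1. $F$ explains $C$ and $C'$;
2. $|F|+R-\tau\le f$;
3. the level-$t$ report on $(j,j')$ differs between $C$ and $C'$.

The fork has **level** $t$ and **delay** $\tau-t$.

Every fork has $\tau<R$. Otherwise, an agent outside $F$ other than the pivot would have the same final view in both configurations and yet give different reports.

**Lemma 7.** *If the pivot $a$ of a $(t,\tau,F)$-fork does not belong to its pair, then there is a $(t,\tau+1,F\cup\{a\})$-fork.*

*Proof.* By Lemma 3, the set $F\cup\{a\}$ explains the chain of hybrids from $C^+$ to $C'^+$. It contains neither member of the pair. The report on the pair differs at the ends of the chain, hence between two adjacent hybrids. Condition 2 is preserved. ∎

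**Lemma 8.** *Given a $(t,\tau,F)$-fork with $t\le r-2$, pivot $a$ and pair $(j,j')$, there is a $(t+1,\tau',F')$-fork with*

$$\tau'\ge\tau+1,\qquad F'\supseteq F,\qquad |F'\setminus F|\le\tau'-\tau.$$

*Suppose moreover that, in each hybrid of the given fork, all agents outside $F\cup\{a\}$ give the same level-$t$ report on $(j,j')$. Then we can take $\tau'\ge\tau+2$.*

*Proof.* Call a configuration *$H$-unanimous* if all agents outside $H$ give the same level-$t$ report on $(j,j')$. Here $j$ and $j'$ may belong to $H$. A *split* at time $\sigma\in[\tau,R]$ consists of

- a set $H\supseteq F$ with $|H\setminus F|\le\sigma-\tau$, and
- adjacent configurations $D,D'$ at time $\sigma$ that are explained by $H$ and are $H$-unanimous with different reports.

By (T1), the given fork is a split at time $\tau$. There is no split at time $R$, because some agent outside $H$ has the same view in $D$ and $D'$.

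Choose a split with $\sigma$ maximal, and let $H'$ be $H$ together with its pivot. Then $H'$ explains the chain of hybrids from $D^+$ to $D'^+$, and

$$|H'|+R-(\sigma+1)\le |F|+R-\tau\le f .$$

The ends of the chain are $H'$-unanimous with different reports. If all its members were $H'$-unanimous, two adjacent ones would form a split at time $\sigma+1$.

Hence there are adjacent hybrids $E,E'$ such that $E$ is $H'$-unanimous, while two agents $i,i'\notin H'$ give different reports in $E'$. By (T3), the statement $(i,\mathsf{cmp}(j,j'))\approx(i',\mathsf{cmp}(j,j'))$ holds in $E$ and fails in $E'$. This is a $(t+1,\sigma+1,H')$-fork with pair $(i,i')$.

Under the additional hypothesis, the chain of hybrids of the given fork contains a split at time $\tau+1$. Thus $\sigma\ge\tau+1$. ∎

**Corollary 9.** *Every fork has delay at most $k$.*

*Proof.* Apply Lemma 8 until the level is $r-1$. The delay never decreases, and the time of the last fork is at most $R-1=r-1+k$. ∎

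## 5 Nested Brains in Vats

We now show that short messages allow the adversary to increase the delay. Fix an integer $b\ge2$ such that

$$f\ \ge\ r+k+(b+1)(k+2)\qquad\text{and}\qquad n\ \ge\ 6b(k+1). \tag{1}$$

Select $2k+2$ pairwise disjoint lanes of width $b$. A $(t,\tau,F)$-fork of delay $\delta$ is **cheap** if $|F|\le(b+1)\delta$ and $F$ meets at most $2\delta$ of the selected lanes.

The idea is as follows. A fork supplies two alternative memories. We give each of $b$ agents one of them, and use the resulting messages to build $2^b$ memories for the next round. Repeating this gives $2^{b^s}$ memories after $s$ rounds. Only the last $b$ senders need to be byzantine, since the earlier generations exist only in their imagination. Unless the delay increases, the task forces the protocol to tell all these memories apart.

**Lemma 10 (Nested Brain-in-a-Vat Lemma).** *Let $h\ge0$, and suppose that the protocol has cost less than $b^h$. Given a cheap fork of level $t$ with $t+h+1\le r-1$, there is a cheap fork of larger delay and of level at most $t+h+1$.*

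*Proof.* Let the given $(t,\tau,F)$-fork have configurations $C,C'$, pivot $a$, pair $(j_0,j_0')$ and delay $\delta$. Call a fork *better* if it satisfies the conclusion, and assume that no better fork exists.

By Corollary 9, $\delta\le k$. Thus $|F|\le(b+1)k$, and some selected lane $\Lambda$ is disjoint from $F\cup\{a\}$. By (1),

$$|F|+2b+R\le f. \tag{2}$$

Every explanation constructed directly below has size at most $|F|+2b$. It therefore satisfies the size conditions of Lemma 2 and Definition 6.

**Step 1: Planting memories.** For $0\le s\le h$, put

$$t_s=t+1+s,\qquad \tau_s=\tau+1+s .$$

Then $t_s\le r-1$ and $\tau_s=t_s+\delta<R$. Define sets of senders by

$$S_{-1}=\varnothing,\qquad S_0=\{a\},\qquad S_s=\Lambda_{t_{s-1}}\quad(s\ge1).$$

Any three consecutive ones are pairwise disjoint. Put

$$F_s=F\cup S_s,\qquad G_s=\mathcal A\setminus(F\cup S_s\cup S_{s-1}).$$

Then $S_s\subseteq G_{s-1}$ for $s\ge1$. By (2), $|G_s|\ge n-f\ge4$.

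Define items $e_s\in N_{t_s}$ by $e_0=\mathsf{cmp}(j_0,j'_0)$ and $e_s=\mathsf{tup}(\Lambda,e_{s-1})$. Let $W_0=\{0,1\}$, and for $s\ge1$ let $W_s$ be the set of functions from $S_s$ to $W_{s-1}$. We call the elements of $W_s$ *trees*. There are $2^{b^s}$ of them.

The *background* $B^s$ is the iterated successor of $C$ at time $\tau_s$. For every agent $i$ and tree $x\in W_s$, we define a view $V_i^s(x)$ at time $\tau_s$:

- $V_i^0(0)=C_i^+$ and $V_i^0(1)=C_i'^+$.
- For $s\ge1$, the view $V_i^s(x)$ is obtained from $B^s_i$ by replacing the last message from each $p\in S_s$ by $\mu_p\bigl(V_p^{s-1}(x(p))\bigr)$.

By induction, the tree whose leaves are all $0$ gives the background view $B_i^s$.

A configuration is *$s$-planted with trees $(x_i)_{i\notin F_s}$* if each $i\notin F_s$ has the view $V_i^s(x_i)$. The views of the agents in $F_s$ are arbitrary. Every $s$-planted configuration is explained by $F_s$. For $s=0$, this follows from Lemma 3. For $s\ge1$, the set $F$ explains $B^s$, and the views outside $F_s$ differ from the background only in the last messages from $S_s$.

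**Step 2: Locality.** *For $j,j'\notin F_s$, the level-$t_s$ report on $(j,j')$ in an $s$-planted configuration depends only on $x_j$ and $x_{j'}$.*

Two $s$-planted configurations with the same $x_j,x_{j'}$ are connected by a chain of adjacent $s$-planted configurations whose pivots lie outside $\{j,j'\}$. If the report changed along this chain, we would have a $(t_s,\tau_s,F_s)$-fork to which Lemma 7 applies. The resulting fork has delay $\delta+1$. Its explanation adds at most $b+1$ agents to $F$, and they meet at most two selected lanes. That fork would be better.

The next two steps prove, by induction on $s$, that every $s$-planted configuration satisfies

$$(j,e_s)\approx(j',e_s)\iff x_j=x_{j'}\qquad\text{for all }j,j'\in G_s. \tag{3}$$

**Step 3: The case $s=0$.** Suppose that $x_j=x_{j'}$. By locality, we may assume that the configuration is $C^+$ or $C'^+$. Both are explained by $F$, which contains neither $j_0$ nor $j_0'$. By (T1), agents $j$ and $j'$ give the same level-$t$ report on $(j_0,j_0')$. Now (T3) yields $(j,e_0)\approx(j',e_0)$.

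For the converse, we first show that in some hybrid of $C,C'$, two agents of $G_0$ give different level-$t$ reports on $(j_0,j_0')$. Otherwise, Lemma 8 gives a $(t+1,\tau',F')$-fork with $\tau'\ge\tau+2$. Its delay $\delta'$ exceeds $\delta$, and

$$|F'\setminus F|\le\tau'-\tau=\delta'-\delta+1\le2(\delta'-\delta).$$

That fork would be cheap, and hence better.

Call an ordered pair $(i,i')$ of distinct agents in $G_0$ *separating* if $(i,e_0)\not\approx(i',e_0)$ when $x_i=0$ and $x_{i'}=1$. By locality, this does not depend on the rest of the configuration. Hybrids are $0$-planted, so (T3) and the two preceding paragraphs provide a separating pair.

Let $(i,i')$ be separating and $j\in G_0\setminus\{i,i'\}$. Choosing $x_j=x_i=0$ and $x_{i'}=1$ gives $(j,e_0)\approx(i,e_0)$. By transitivity, $(j,i')$ is separating. Choosing $x_j=1$ instead shows that $(i,j)$ is separating. Such replacements lead to every ordered pair of distinct agents in $G_0$. This proves (3) for $s=0$.

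**Step 4: The induction step.** Let $s\ge1$ and assume (3) for $s-1$. For $p\in S_s$, abbreviate $(j,\mathsf{copy}(p,e_{s-1}))$ by $[j,p]$. We claim that, in every $s$-planted configuration, for $j,j'\in G_s$ and $p,q\in S_s$:

- **(a)** $[j,p]\approx[j,q]$ iff $x_j(p)=x_j(q)$;
- **(b)** if $x_j(p)=x_{j'}(p)$, then $[j,p]\approx[j',p]$.

Both proofs use a second explanation, under which the senders in question are correct.

For (a), let $D$ be obtained from $B^{s-1}$ by giving every $p'\in S_s$ the view $V_{p'}^{s-1}(x_j(p'))$. Then $D$ is $(s-1)$-planted, and $D^+$ is $s$-planted with all trees equal to $x_j$. By locality, it suffices to consider $D^+$. This configuration has the same outputs as $D$ and is also explained by $F_{s-1}$, which contains none of $j,p,q$. By (T4),

$$[j,p]\approx[j,q]\iff(p,e_{s-1})\approx(q,e_{s-1}).$$

Since $p,q\in G_{s-1}$, the induction hypothesis for $D$ shows that the right side is equivalent to $x_j(p)=x_j(q)$.

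For (b), let $y=x_j(p)=x_{j'}(p)$. Let $D$ be obtained from $B^{s-1}$ by giving $p$ alone the view $V_p^{s-1}(y)$. Again $D$ is $(s-1)$-planted, so $F_{s-1}$ explains $D^+$. By locality, it suffices to consider an $s$-planted configuration $E$ in which

- $j$ and $j'$ keep their trees;
- $x_i(p)=y$ for all $i\notin F_s$;
- the agents in $F_s$ have their views from $D^+$.

Then $E$ differs from $D^+$ only in last messages from $S_s\setminus\{p\}$. Hence $F_{s-1}\cup(S_s\setminus\{p\})$ explains $E$. This set contains none of $j,j',p$, so (T4) with $q=p$ gives (b).

We now derive the converse of (b). Suppose that $y=x_j(p)$ and $z=x_{j'}(p)$ differ. Choose $q\in S_s\setminus\{p\}$ and distinct agents $i,i'\in G_s\setminus\{j,j'\}$. By locality, we may assume that

$$x_i(p)=y,\qquad x_i(q)=x_{i'}(p)=x_{i'}(q)=z .$$

Claims (a) and (b) then give

$$[j,p]\approx[i,p]\not\approx[i,q]\approx[i',q]\approx[i',p]\approx[j',p].$$

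Thus $[j,p]\not\approx[j',p]$.

We have shown that $[j,p]\approx[j',p]$ iff $x_j(p)=x_{j'}(p)$, for every $p\in S_s=\Lambda_{t_{s-1}}$. Condition (T5), applied with the explanation $F_s$, gives (3) for $s$.

**Step 5: A collision.** Fix distinct $j,j'\in G_h$. For every $x\in W_h$, the message $\mu_j(V_j^h(x))$ is sent by a correct agent in some run. Indeed, $F_h$ explains the $h$-planted configurations, and $\tau_h<R$. These messages therefore have fewer than $b^h$ bits.

There are fewer than $2^{b^h}=|W_h|$ such strings, so two trees $x\ne x'$ give the same message. Let $D$ be $h$-planted with $x_j=x_{j'}=x$. Obtain $D'$ from $D$ by changing $j$'s tree to $x'$. By (3), the level-$t_h$ report on $(j,j')$ differs between $D$ and $D'$.

Every agent sends the same next message in $D$ and $D'$. Hence $D^+$ and $D'^+$ are still adjacent, and they form a $(t_h,\tau_h+1,F_h)$-fork. It has delay $\delta+1$ and is cheap. It is therefore better, a contradiction. ∎

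Claim (b) shows why a false memory cannot simply be discarded. Under one explanation of $E$, the sender $p$ is a brain in a vat. Under the other, $p$ is correct and has been lied to. In the notation of [14], agent $j$ never attains the hope $H_j\,\mathit{faulty}_p$ along the successors of $E$.

**Theorem 11.** *Let $n>3f$, $k\ge0$, $r\ge k+2$ and $b\ge2$ be integers with*

$$f\ge r+k+(b+1)(k+2),\qquad n\ge6b(k+1).$$

*The task $\mathrm{Cmp}_{n,r}$ is solvable in $r$ rounds, but every deterministic protocol that solves it in $r+k$ rounds despite $f$ byzantine agents has cost at least*

$$b^{\lceil r/(k+1)\rceil-2}.$$

*Proof.* Solvability is Lemma 5. Let $h=\lceil r/(k+1)\rceil-2\ge0$. Then $h+1=\lfloor(r-1)/(k+1)\rfloor$, so $(k+1)(h+1)\le r-1$. Suppose that the cost is less than $b^h$.

Take the time-$0$ configuration with all inputs $0$ and the one in which only agent $1$ has input $1$. By (T2), they form a $(0,0,\varnothing)$-fork with pair $(1,2)$. This fork is cheap.

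After $u$ applications of Lemma 10, we have a cheap fork of level at most $u(h+1)$ and delay at least $u$. The lemma can thus be applied $k+1$ times, which contradicts Corollary 9. ∎

**Corollary 12.** *Let $n>3f$.*

1. *If $k+2\le r\le f/2-k$ and $f\ge12(k+1)$, then solving $\mathrm{Cmp}_{n,r}$ in $r+k$ rounds has cost at least $\lfloor f/(6(k+1))\rfloor^{\lceil r/(k+1)\rceil-2}$.*
2. *If $n=3f+1$ and $r=\lfloor f/2\rfloor$, then solving it in $r$ rounds has cost $2^{\Omega(n\log n)}$.*
3. *If $2\le r\le f-6$, then solving it in $r$ rounds has cost at least $2^{r-2}$.*

*Proof.* For the first statement, take $b=\lfloor f/(6(k+1))\rfloor\ge2$. Then $(b+1)(k+2)\le3b(k+1)\le f/2$ and $6b(k+1)\le f<n$. The second statement is the case $k=0$ of the first. For the third, take $b=2$ and $k=0$. ∎

The range of $r$ in the third statement is optimal up to an additive constant, since every solvable task has a solution of polynomial cost in $f+2$ rounds. The agents exchange their inputs and agree on an input vector by $n$ parallel instances of the $(f+1)$-round consensus protocol of [9]. Each agent then outputs what a fixed solution prescribes for it in the fault-free run on that vector.

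## 6 Compressing Histories

This section gives the matching upper bound. The method is due to Coan [4]: from time to time, agents broadcast their histories consistently and afterwards refer to them by name. The second broadcast protocol below is a lock-step version of Bracha's [3].

**Lemma 13.** *Let $c=2$ if $n>4f$, and let $c=3$ otherwise. For strings of a fixed length, a known sender and a known starting round, there is a protocol in which each agent broadcasts at most one string per round, with the following properties.*

- **(B1)** *If the sender is correct, all correct agents accept its string within $c$ rounds.*
- **(B2)** *If a correct agent accepts $z$, then all correct agents accept $z$ at most one round later, and none ever accepts another string.*

*Proof.* In the first round, the sender sends its string. Every agent holds what it received, or the all-zero string if the message was malformed.

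Let $n>4f$. In every later round, each agent broadcasts the string it holds. It adopts a string received from more than $n/2$ agents, and accepts a string received from at least $n-f$ agents. This gives (B1). In the first round in which a correct agent accepts some $z$, every correct agent receives $z$ at least $n-2f>n/2$ times. All correct agents hold $z$ from then on, which gives (B2).

Let $3f<n\le4f$. In the second round, each agent broadcasts the string it holds, and becomes *ready for $z$* if it receives $z$ from $n-f$ agents. In later rounds, exactly the ready agents broadcast their strings. An agent then becomes ready for $z$ on receiving it from $f+1$ agents, and accepts $z$ on receiving it from $2f+1$ agents. This gives (B1).

Two sets of $n-f$ agents share a correct agent, and any $f+1$ agents include a correct one. Hence correct agents become ready for at most one string. If one of them accepts $z$, at least $f+1$ correct agents have just broadcast $z$. All correct agents become ready for $z$ and accept it in the next round. ∎

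**Theorem 14.** *Let $n>3f$, and let a task with one-bit inputs be solvable in $r$ rounds. Then it is solvable in $r+k$ rounds with cost at most $2(k+1)n^{m+1}$, where*

$$m=\left\lceil \frac{r}{k+1}\right\rceil\ \text{ if } n>4f,\qquad m=\left\lceil \frac{r}{\lfloor k/2\rfloor+1}\right\rceil\ \text{ otherwise.}$$

*Proof.* It suffices for every correct agent $i$ to compute strings $w_i(t)$ of $n^t$ bits, for $t\le r$, such that $w_i(0)$ is its input and

$$\text{the $j$-th of the $n$ equal blocks of } w_i(t+1) \text{ is } w_j(t)\quad\text{for all correct } i,j. \tag{4}$$

Indeed, let $\mu$ be the message functions of the given protocol. Define $\mathrm{dec}_i$ on a single bit as the initial view with that input. On a string with blocks $w_1,\dots,w_n$, define it as $\mathrm{dec}_i(w_i)$ extended by the messages $\mu_j(\mathrm{dec}_j(w_j))$ for $j\in\mathcal A$. By (4), the views $\mathrm{dec}_i(w_i(r))$ of the correct agents belong to a configuration explained by the set of byzantine agents. By Lemma 2, their outputs are legal.

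*Codes.* Cut the $r$ simulated rounds into at most $\lfloor k/(c-1)\rfloor+1$ segments of length at most $m$, with boundaries $0=a_0<a_1<\cdots$. For $a_u<t\le a_{u+1}$, agent $i$ represents $w_i(t)$ by a *code* of $n^{t-a_u}$ bits. For $u=0$, the code is the string itself.

At each inner boundary $a_u$, every agent $p$ distributes its current code using Lemma 13. These broadcasts keep running in the background. In the following segment, a code position congruent to $p$ modulo $n$ refers to the *name* $(u,p)$. A bit $1$ in that position stands for the expansion of the code accepted from $p$ at boundary $a_u$. A bit $0$ stands for $n^{a_u}$ zeros.

An agent has *resolved* $(u,p)$ once it has accepted that code and, if $u>1$, has resolved all names referred to by its $1$-bits. By (B2) and induction on $u$, a name resolved by one correct agent is resolved by all correct agents at most one round later, with the same expansion.

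*Simulation.* We maintain that the $1$-bits of an agent's code refer only to names that it has resolved.

The first simulated round after an inner boundary $a_u$ takes $c$ real rounds, namely the first $c$ rounds of the new broadcasts. At its end, agent $i$ forms the $n$-bit code whose $p$-th bit is $1$ iff it has resolved $(u,p)$. If $p$ is correct, then $i$ has accepted $p$'s code by (B1). It has also resolved the names in that code, because $p$ had resolved them earlier. Thus (4) holds.

Every other simulated round takes one real round, in which the agents broadcast their codes. A receiver replaces malformed codes by zeros, clears the $1$-bits that refer to names it has not resolved, and concatenates the $n$ results. No bit sent by a correct agent is cleared, since that agent had resolved the name by the end of the previous round. Again (4) holds.

Each inner boundary adds $c-1$ rounds, for a total of at most $k$. A message contains at most one code of the sender and at most $kn$ fields for the background broadcasts. Each field needs at most $n^m+1$ bits. The cost is therefore at most $n^m+kn(n^m+1)\le2(k+1)n^{m+1}$. ∎

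**Corollary 15.** *Let $f=\lfloor(n-1)/4\rfloor$ and $n\to\infty$.*

1. *Suppose that $r\le f/4$, $k+1=n^{o(1)}$ and $r/(k+1)\to\infty$. The least cost of solving $\mathrm{Cmp}_{n,r}$ in $r+k$ rounds is*
$$n^{(1+o(1))\,r/(k+1)}.$$
*The same holds for the maximum of this least cost over all tasks with one-bit inputs that are solvable in $r$ rounds.*
2. *Let $r=\lfloor\sqrt n\rfloor$ and fix an integer $d\ge3$. For large $n$, the least number $k$ of extra rounds with which $\mathrm{Cmp}_{n,r}$ can be solved at cost at most $n^d$ satisfies*
$$\frac r{3d+3}-1<k\le\frac r{d-2}.$$

*Proof.* For the first statement, the base in Corollary 12(1) is $n^{1-o(1)}$, and Theorem 14 gives the matching upper bound.

For the second, suppose that $k+1\le r/(3d+3)$. For large $n$, the base in Corollary 12(1) is at least $n^{1/3}$ and the exponent is at least $3d+1$, so the cost exceeds $n^d$. Conversely, for $k=\lfloor r/(d-2)\rfloor$, Theorem 14 applies with $m\le d-2$. It gives cost at most $2(k+1)n^{d-1}\le n^d$. ∎

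## 7 Conclusions

False memories have a price that correct agents must pay, even with perfect clocks, a complete network and $n>3f$. There are tasks with short inputs and outputs whose deterministic solutions must either relay exponentially much imaginary history or spend extra rounds on compressing it. In the range of Corollary 15, $k$ extra rounds divide the exponent of the message length by $k+1$, and asymptotically by no more.

The comparison task was designed for this purpose, and the lower bound makes no claim about consensus or other particular agreement problems. For $3f<n\le4f$, our upper and lower bounds on the exponent differ by up to a factor of about two. We also leave open the corresponding trade-offs for protocols that use signatures or may err with small probability.
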